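\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Fgrid}{\calF_{\mathrm{grid}}}

\title{Nested Logit Bandits with Unknown Nests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested logit model groups items into nests of close substitutes and is a standard tool for assortment recommendation. However, existing regret bounds require the learner to know the nests, which are usually a modeling guess. In this work, we remove this requirement. For $N$ items, $T$ rounds, and unconstrained assortments, we give an algorithm with $\otil(N\sqrt{T})$ regret that knows neither the nests, nor their number, nor their parameters. We also prove a matching $\Omega(N\sqrt{T})$ lower bound for $T=\widetilde{\Omega}(N^6)$, which holds with only two nests. Not knowing the nests therefore costs a factor of $\sqrt{N}$ over the bound for known nests. Our approach further handles downward-closed constraints, adversarial contexts and rewards, and a general class $\calF$ of maps from contexts to nested logit models, with regret $\otil(N\sqrt{T\log|\calF|})$. The upper bounds need no separation between nests and depend only polylogarithmically on the smallest item value.
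\end{abstract}

\section{Introduction}\label{sec:intro}
In online assortment recommendation, a learner repeatedly offers a subset of $N$ items, sees which item the customer buys (if any), and collects its reward. Most of the theory assumes the multinomial logit (MNL) model \citep{agrawal2019}, under which a new item draws sales from all other items proportionally. The nested logit model is the classical remedy for this limitation. It partitions the items into nests, and an item draws more heavily from its own nest.

\citet{chen2021} initiated the study of nested logit bandits. For nests of equal size with $N$ items in total, their regret bound has leading term $\otil(\sqrt{NT})$. Their algorithm keeps statistics for each nest and so needs the partition as input. Recovering the partition from choices is a recognized problem of its own \citep{benson2016,yu2026}, but recovery does not yield a regret bound: a nest can be too weak to identify cheaply and still matter for the optimal assortment. Nor can one try all partitions, as there are $N^{\Theta(N)}$ of them. To our knowledge, it has been open whether $\mathrm{poly}(N)\sqrt{T}$ regret is possible at all without knowing the nests.

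\paragraph{Contributions.}
We answer this question and determine the minimax rate. We build on the approach of \citet{zhang2024} to contextual MNL bandits. They use a ``reverse Lipschitzness'' inequality to turn errors in choice probabilities into errors of individual items. They then play a distribution with a ``low-regret-high-dispersion'' property, which transfers these errors from the offered assortments to the optimal one. Under MNL, this transfer is possible because an item has the same value in every assortment. Under nested logit, the odds of an item depend nonlinearly on an unknown subset of the other items.

In Section~\ref{sec:upper}, we show that the transfer survives. In any family of assortments, the error of an item is controlled by its errors on $\otil(N)$ members, \emph{simultaneously for all nest structures} (Lemma~\ref{lem:core}). This gives a low-regret-high-dispersion strategy (Lemma~\ref{lem:disp}) and a general algorithm, which we instantiate in two ways. In Section~\ref{sec:lower}, we prove the lower bound. Table~\ref{tab:res} collects the results, and three points deserve emphasis:
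\begin{itemize}
\item Without constraints or contexts, the minimax regret is $\widetilde{\Theta}(N\sqrt{T})$ once $T=\widetilde{\Omega}(N^6)$ (Theorems~\ref{thm:opt} and~\ref{thm:lower}).
\item With constraints and contexts, the regret is still $\mathrm{poly}(N)\sqrt{T\log|\calF|}$ up to logarithms, even if the nests change with the context (Theorem~\ref{thm:pairs}).
\item No upper bound depends on the number of nests or on their dissimilarity parameters.
\end{itemize}
Our results are statistical. The algorithms do not run in polynomial time.

\begin{table}[t]
\centering
\caption{Regret for nested logit bandits with $N$ items in total and $T$ rounds. In our bounds, $\otil(\cdot)$ hides powers of $\log(NT/\beta)$, where $\beta$ is a lower bound on the item values.}
\label{tab:res}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|l|}
\hline
Nests & Constraint & Context & Regret\\ \hline
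Known & None & None & $\otil(\sqrt{NT})$, leading term \citep{chen2021}\\ \hline
Unknown & Any & None & $\order(2^{N/2}\sqrt{T})$ (one arm per assortment)\\ \hline
Unknown & Downward closed & Adversarial & $\otil(N\sqrt{T\log|\calF|})$ (Theorem~\ref{thm:pairs})\\
Unknown & Downward closed & None & $\otil(N^{3/2}\sqrt{T})$ (Theorem~\ref{thm:pairs})\\
Unknown & None & None & $\otil(N\sqrt{T})$ (Theorem~\ref{thm:opt})\\
Unknown & None & None & $\Omega(N\sqrt{T})$ for large $T$ (Theorem~\ref{thm:lower})\\ \hline
\end{tabular}
\end{table}

\paragraph{Related works.}
For a known model, \citet{davis2014} showed that some optimal assortment takes the highest-reward items of each nest. \citet{chen2021} used this structure to learn with known nests, and proved an $\Omega(\sqrt{MT})$ lower bound for $M$ nests. For unknown nests, \citet{benson2016} recover the nesting through tests of independence of irrelevant alternatives, and \citet{yu2026} identify the nests from $\order(\log N)$ distinct assortments. These two works study identification rather than regret. Our clustering step uses the same kind of signal, namely that adding an item changes the odds only within its nest. Appendix~\ref{app:related} credits the other tools that we borrow.

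\section{Notations and Preliminary}\label{sec:prelim}
\paragraph{Notations.}
We write $[j]=\{1,\dots,j\}$, $(a)_+=\max\{a,0\}$, and $v(S)=\sum_{j\in S}v_j$. The set of distributions on $\calS$ is $\Delta(\calS)$. We fix $N\ge2$, a horizon $T$, and a known $\beta\in(0,1]$, and set $L=\lceil\log_2(16NT/\beta)\rceil$ and $\lambda=1/(NT)$. The notation $\order(\cdot)$ hides absolute constants, and $\otil(\cdot)$ also hides powers of $L$.

A \emph{model} $m$ consists of a partition of $[N]$ into nests, values $v\in[\beta,1]^N$, and a strength $\delta_B\in[0,1]$ for each nest $B$. The usual dissimilarity parameter is $1-\delta_B$, and $\delta\equiv0$ gives MNL. Let $B_j$ be the nest of item $j$. When $S$ is offered, the \emph{odds} of $j\in S$ and the choice probabilities are
\[
o_j(S)=v_j\cdot v(S\cap B_j)^{-\delta_{B_j}},\qquad
\mu_0(S)=\frac{1}{1+\sum_{j\in S}o_j(S)},\qquad
\mu_j(S)=\mu_0(S)\,o_j(S),
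\]
where $0$ stands for no purchase. We use two monotonicity facts throughout. The odds $o_j(S)\in[\beta/N,1]$ can only decrease when items are added to $S$. Their total $\sum_{j\in S}o_j(S)=\sum_{B:B\cap S\ne\emptyset}v(S\cap B)^{1-\delta_B}$ can only increase. For rewards $r\in[0,1]^N$, the expected reward is $R(S)=\sum_{j\in S}\mu_j(S)r_j$. For every real $y$, it satisfies
\begin{equation}\label{eq:shift}
R(S)-y=\mu_0(S)\Big(\sum_{j\in S}(r_j-y)\,o_j(S)-y\Big).
\end{equation}

The feasible assortments form a known downward-closed family $\calS\subseteq2^{[N]}$, such as all sets of size at most $K$. In round $t$, an adversary reveals a context $x_t$ and rewards $r_t$. The learner offers $S_t\in\calS$ and observes a choice $i_t\in S_t\cup\{0\}$ drawn from the model $f^\star(x_t)$, where $f^\star$ is an unknown map from contexts to models. With $R_t^\star$ denoting the expected reward under $f^\star(x_t)$ and $r_t$, the regret is
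\[
\Reg=\E\Big[\sum_{t=1}^T\Big(\max_{S\in\calS}R^\star_t(S)-R^\star_t(S_t)\Big)\Big].
\]
The problem is \emph{unconstrained} if $\calS=2^{[N]}$, and \emph{context-free} if the model and the rewards are the same in all rounds. We use a slightly relaxed form of realizability.

\begin{assumption}\label{asm:real}
The learner knows a finite class $\calF$ of maps from contexts to models. For some $f^\circ\in\calF$ and all $x$, every choice probability of $f^\circ(x)$ is at least $e^{-1/T}$ times that of $f^\star(x)$.
\end{assumption}

This holds when $f^\star\in\calF$, and it is no restriction in the context-free problem. Indeed, let $\Fgrid$ contain all models whose numbers $\ln v_j$ and $\delta_B$ are multiples of $\xi=1/(4LT)$, so that $\ln|\Fgrid|=\order(NL)$. Rounding each $\ln v_j$ up and each $\delta_B$ down changes every log-odds by at most $(L+2)\xi$. It therefore changes every log-probability by at most $2(L+2)\xi\le1/T$.

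Quantities of the true model $m^\star$ carry a star. The next lemma describes its optimal assortment, and part (b) is due to \citet{davis2014}.

\begin{lemma}\label{lem:opt}
Fix $m^\star$ and $r$. Let $y=\max_{S\in\calS}R^\star(S)$ and $c_j=r_j-y$.
\begin{itemize}
\item[(a)] Some optimal $S^\star$ has $c_j\ge0$ for all $j\in S^\star$. For any such $S^\star$, the shares $\pi_j=c_j\,o^\star_j(S^\star)$ satisfy $\sum_{j\in S^\star}\pi_j=y\le1$.
\item[(b)] If the problem is unconstrained and $r_1\ge\dots\ge r_N$, then $S^\star$ can also be chosen so that $j\in S^\star$ implies $[j]\cap B^\star_j\subseteq S^\star$.
\end{itemize}
\end{lemma}

\section{Nested Logit Bandits via Online Regression}\label{sec:upper}

\begin{algorithm}[t]
\caption{Nested Logit Algorithm via Online Regression}\label{alg:main}
Input: a class $\calF$, item weights $\omega\in[0,\infty)^N$, test assortments $\calT\subseteq\calS$, and $\eta>0$.

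Let $\nu_1$ be uniform on $\calF$. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $(x_t,r_t)$ and compute $p_t$ by Eq.~\eqref{eq:strategy}.
\item Offer $S_t\sim q_t$, where $q_t(S)=(1-\eta|\calT|)\,p_t(S)+\eta\,\mathbf{1}[S\in\calT]$, and observe $i_t$.
\item Set $\nu_{t+1}(f)\propto\nu_t(f)\sqrt{\mu_{i_t}(S_t)}$, with $\mu$ computed under the model $f(x_t)$.
\end{enumerate}
\end{algorithm}

Both upper bounds use Algorithm~\ref{alg:main}. It runs exponential weights on the log loss, which controls the squared Hellinger distance
\[
H^2(S)=\sum_{i\in S\cup\{0\}}\Big(\sqrt{\mu_i(S)}-\sqrt{\mu^\star_i(S)}\Big)^2
\]
between a predicted model $m$ and the true model $m^\star$. Inside an expectation over $f\sim\nu_t$, we always take $m=f(x_t)$, $m^\star=f^\star(x_t)$, and $r=r_t$. The following guarantee is standard.

\begin{lemma}\label{lem:oracle}
Let $h_t=\E_{f\sim\nu_t}\E_{S\sim q_t}[H^2(S)]$. Under Assumption~\ref{asm:real}, $\E[\sum_{t}h_t]\le1+2\ln|\calF|$.
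\end{lemma}

We measure the error of an item through its odds. For $j\in S$, define
\[
\rho_j(S)=\ln\frac{o^\star_j(S)}{o_j(S)},\qquad
e_j(S)=\mu_0(S)\,\mu_j(S)\min\{1,\rho_j(S)^2\},
\]
and let $e_j(S)=0$ for $j\notin S$. The next lemma plays the role of the reverse Lipschitz and Lipschitz inequalities of \citet{zhang2024}.

\begin{lemma}\label{lem:lip}
For any models $m,m^\star$ and any $S$, we have $\sum_je_j(S)\le14H^2(S)$. Moreover, for $S^\star$ as in Lemma~\ref{lem:opt}(a),
\[
R^\star(S^\star)-R(S^\star)\le\Xi+7\sum_{j\in S^\star}\sqrt{\pi_je_j(S^\star)},
\quad\text{where}\quad
\Xi=\mu_0(S^\star)\sum_{j\in S^\star}c_j\big(o^\star_j(S^\star)-8o_j(S^\star)\big)_+.
\]
\end{lemma}

The term $\Xi$ collects the items whose odds are grossly underestimated, and the test assortments will take care of it. The harder task is to bound $e_j(S^\star)$ when $S^\star$ is never offered. Our main technical result makes this possible.

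\begin{lemma}\label{lem:core}
There are $D_0=\order(NL^3)$ and $1\le C_0=\order(L^2)$ with the following property. Fix a model $m$ and an item $j$. Every family $\calA$ of assortments has a subfamily $\core(\calA)$ of size at most $D_0$ such that, for every model $m^\star$ and every $S\in\calA$,
\[
e_j(S)\le C_0\sum_{S'\in\core(\calA)}e_j(S')+\lambda.
\]
\end{lemma}

The core does not depend on $m^\star$, whose nests may be unrelated to those of $m$. The idea is to rewrite the equation $\rho_j(S)=0$ as
\[
v^\star(S\cap B^\star_j)=\big(v^\star_j/o_j(S)\big)^{1/\delta^\star}.
\]
The left side is linear in the indicator vector of $S$, whatever the nest is. The right side is an unknown power of one known quantity, and it is nearly a piecewise polynomial of low degree in $\ln o_j(S)$. All nest structures thus fit approximately in a single linear space of dimension $\otil(N)$.

We now define the dispersion of $p\in\Delta(\calS)$ for item $j$ under the predicted model $m$:
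\[
V_j(p,S)=\sup_{m^\star}\frac{e_j(S)}{\lambda+\E_{S'\sim p}[e_j(S')]},
\]
where the supremum ranges over all models. If the error of $j$ were the same in all assortments containing it, $V_j$ would be at most the inverse probability of offering $j$, which is the quantity used by \citet{zhang2024}. Let $\bar R_t(S)=\E_{f\sim\nu_t}[R(S)]$ and $\bar V_t(p,S)=\E_{f\sim\nu_t}[\sum_j\omega_jV_j(p,S)]$. The algorithm plays
\begin{equation}\label{eq:strategy}
p_t\in\operatorname*{argmin}_{p\in\Delta(\calS)}\ \max_{S\in\calS}\Big\{\bar R_t(S)-\E_{S'\sim p}[\bar R_t(S')]+\eta\,\bar V_t(p,S)\Big\}.
\end{equation}

\begin{lemma}\label{lem:disp}
For every $S\in\calS$, we have $\bar R_t(S)-\E_{S'\sim p_t}[\bar R_t(S')]+\eta\,\bar V_t(p_t,S)\le\order(\eta NL^6\|\omega\|_1)$.
\end{lemma}

This is the low-regret-high-dispersion property written as one inequality. Taking $S$ to maximize $\bar R_t$ shows that $p_t$ loses little predicted reward. For any other $S$, it bounds $\bar V_t(p_t,S)$ in terms of the predicted gap of $S$. Together, Lemmas~\ref{lem:oracle}, \ref{lem:lip} and~\ref{lem:disp} give a general regret bound.

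\begin{theorem}\label{thm:master}
Suppose that Assumption~\ref{asm:real} holds. Suppose also that, for some $\Lambda\ge0$, every round has an $S^\star$ as in Lemma~\ref{lem:opt}(a) such that
\begin{equation}\label{eq:cond}
\pi_j\le\omega_j\ \text{ for all }j\in S^\star,
\qquad
\Xi\le\Lambda\sum_{P\in\calT}H^2(P)\ \text{ for all }m=f(x_t),\ f\in\calF.
\end{equation}
Let $D=1+|\calT|+N\|\omega\|_1$. Algorithm~\ref{alg:main} with $\eta=\min\big\{\frac1{2D},\sqrt{\ln(e|\calF|)/(DT)}\big\}$ ensures
\[
\Reg=\order\Big((L^6+\Lambda)\sqrt{DT\ln(e|\calF|)}\Big).
\]
\end{theorem}

It remains to choose $\omega$ and $\calT$, which we do in two ways. All proofs for this section are in Appendix~\ref{app:upper}.

\subsection{A Simple Algorithm via Exploring All Pairs}\label{sec:pairs}
The weights $\omega_j=1$ always satisfy the first condition in Eq.~\eqref{eq:cond}. For the second, we show that a gross error on any assortment is already visible on its subsets of size at most two.

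\begin{lemma}\label{lem:pairs}
For any models $m,m^\star$ and any $S$,
\[
\sum_{j\in S}\big(o^\star_j(S)-8o_j(S)\big)_+\le\order(L^2)\sum_{P\subseteq S,\ 1\le|P|\le2}H^2(P).
\]
\end{lemma}

These subsets are feasible because $\calS$ is downward closed. Since $\mu_0(S^\star)c_j\le1$, Theorem~\ref{thm:master} applies with $\Lambda=\order(L^2)$ and $D=\order(N^2)$. This proves our first result.

\begin{theorem}\label{thm:pairs}
Under Assumption~\ref{asm:real}, Algorithm~\ref{alg:main} with $\omega\equiv1$ and $\calT=\{P\in\calS:1\le|P|\le2\}$ ensures the following bounds for every downward-closed $\calS$:
\begin{itemize}
\item (Adversarial contexts and rewards) $\Reg=\otil\big(N\sqrt{T\ln(e|\calF|)}\big)$;
\item (Context-free, with $\calF=\Fgrid$) $\Reg=\otil(N^{3/2}\sqrt{T})$.
\end{itemize}
\end{theorem}

\subsection{Cheaper Exploration Leads to Optimal Regret}\label{sec:optimal}
We now turn to the unconstrained, context-free problem of \citet{chen2021}, and reduce $D$ from $\order(N^2)$ to $\otil(N)$. Assume $T\ge N^2$, since otherwise $T\le N\sqrt{T}$ and there is nothing to prove.

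Two observations drive the improvement. First, if the items are sorted by reward, then $\pi_j$ is at most the probability that $j$ is bought from $[j]$, and these probabilities sum to only $\order(L^2)$. Second, a nest with $\delta_B\le1/L$ changes odds by a factor of at most $(N/\beta)^{1/L}\le2$. Such weak nests cause no gross error and need never be identified. The remaining nests can be found cheaply by group testing.

Algorithm~\ref{alg:cluster} carries out both steps. Call a model \emph{compatible} with a partition $\calQ$ into blocks if each block lies inside a nest and each nest with $\delta_B>1/L$ is a block.

\begin{algorithm}[t]
\caption{Finding the Strong Nests}\label{alg:cluster}
Define $\tau=1/\sqrt{T}$ and $\epsilon=1/(200L)$. To \emph{query} $S$, offer it $\lceil CL^3\sqrt{T}\rceil$ times, where $C$ is a large absolute constant. Record the frequencies $\tilde\mu_i(S)$ and the odds $\tilde o_j(S)=\tilde\mu_j(S)/\tilde\mu_0(S)$.
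\begin{enumerate}
\item Query every singleton and set $\tilde a_j=\min\{1,\tilde o_j(\{j\})\}$. Discard the items with $\tilde a_j<\tau$. Relabel the others as $1,2,\dots$ by decreasing reward and mark them active.
\item Repeat $256L^4$ times:
\begin{enumerate}
\item Draw $\theta$ and $\varrho$ independently and uniformly from $\{2^{-1},\dots,2^{-L}\}$. Form $A$ by including each active $j$ with $\tilde a_j\in(\theta,2\theta]$ independently with probability $\varrho$. Query $A$.
\item For each active $l\notin A$, query $A\cup\{l\}$. If $\tilde o_j(A)-\tilde o_j(A\cup\{l\})>24\epsilon\theta$ for some $j\in A$, link $l$ to one such $j$ and mark $l$ inactive.
\end{enumerate}
\item For each retained $j$, query $[j]$ and set $\omega_j=2\tilde\mu_j([j])+\tau$.
\end{enumerate}
Output: $\omega$ and the partition $\calQ$ of the retained items into connected components of the links.
\end{algorithm}

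\begin{lemma}\label{lem:cluster}
Algorithm~\ref{alg:cluster} uses $\order(L^7N\sqrt{T})$ rounds. With probability at least $1-2/T$, the following statements all hold:
\begin{itemize}
\item every discarded item has $o^\star_j(\{j\})\le2\tau$;
\item the true model, restricted to the retained items, is compatible with $\calQ$;
\item every retained item has $\mu^\star_j([j])\le\omega_j\le3\mu^\star_j([j])+2\tau$.
\end{itemize}
\end{lemma}

Let $Q_j$ be the block of $j$, and let $\calT_\calQ=\{[j]\cap Q_j\}_j$ be the set of prefixes of blocks. There are at most $N$ of them.

\begin{lemma}\label{lem:prefix}
Let $S^\star$ be as in Lemma~\ref{lem:opt}(b). Then $\pi_j\le\mu^\star_j([j])$ for all $j\in S^\star$, and $\sum_j\mu^\star_j([j])\le2L^2$. If $m$ and $m^\star$ are both compatible with $\calQ$, then also $\Xi\le12\sum_{P\in\calT_\calQ}H^2(P)$.
\end{lemma}

\begin{theorem}\label{thm:opt}
Consider the unconstrained, context-free problem. Run Algorithm~\ref{alg:cluster}. Then run Algorithm~\ref{alg:main} on the retained items, with weights $\omega$, tests $\calT_\calQ$, and the class of grid models compatible with $\calQ$. For every true model and every reward vector, $\Reg=\order(L^8N\sqrt{T})$.
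\end{theorem}

\section{A Matching Lower Bound}\label{sec:lower}
The linear dependence on $N$ is unavoidable, even when the partition is the only unknown.

\begin{theorem}\label{thm:lower}
Let $\beta\le1/(8N^2)$ and $T\ge576N^6\ln^4(8N^2)$. There is a family of unconstrained, context-free instances such that every algorithm has $\Reg\ge(N-1)\sqrt{T}/384$ on one of them. The instances have at most two nests and differ only in which items belong to which nest.
\end{theorem}

The construction (Appendix~\ref{app:lower}) has one popular item and many rare ones. A rare item is worth offering exactly when it is outside the nest of the popular item. Its own sales say little about this, and withdrawing the popular item is expensive. The sales of the popular item reveal only how many offered items share its nest. The learner thus faces essentially a linear bandit on a hypercube. The proof also shows that, on this family, no learner with regret at most $(N-1)\sqrt{T}$ can reliably identify the nests.

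Theorems~\ref{thm:opt} and~\ref{thm:lower} determine the minimax regret up to logarithmic factors in this range of $T$ and $\beta$. We do not know the exact rate for shorter horizons, and a gap of $\sqrt{N}$ remains under constraints or contexts. Whether a polynomial-time algorithm can attain $\otil(N\sqrt{T})$ regret is also open.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2014)]{agarwal2014} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.
\bibitem[Agrawal et~al.(2019)]{agrawal2019} S.~Agrawal, V.~Avadhanula, V.~Goyal, and A.~Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research}, 2019.
\bibitem[Benson et~al.(2016)]{benson2016} A.~Benson, R.~Kumar, and A.~Tomkins. On the relevance of irrelevant alternatives. \emph{WWW}, 2016.
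\bibitem[Bhaskara et~al.(2023)]{bhaskara2023} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
\bibitem[Chen et~al.(2021)]{chen2021} X.~Chen, C.~Shi, Y.~Wang, and Y.~Zhou. Dynamic assortment planning under nested logit models. \emph{Production and Operations Management}, 2021. arXiv:1806.10410.
\bibitem[Chen et~al.(2022)]{chen2022} F.~Chen, S.~Mei, and Y.~Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
\bibitem[Dani et~al.(2007)]{dani2007} V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.
\bibitem[Davis et~al.(2014)]{davis2014} J.~Davis, G.~Gallego, and H.~Topaloglu. Assortment optimization under variants of the nested logit model. \emph{Operations Research}, 2014.
\bibitem[Foster et~al.(2021)]{foster2021} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
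\bibitem[Hazan and Karnin(2016)]{hazan2016} E.~Hazan and Z.~Karnin. Volumetric spanners: An efficient exploration basis for learning. \emph{JMLR}, 2016.
\bibitem[Langberg and Schulman(2010)]{langberg2010} M.~Langberg and L.~Schulman. Universal $\epsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Qin and Zhang(2026a)]{qin2026a} H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem[Qin and Zhang(2026b)]{qin2026b} H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
\bibitem[Varadarajan and Xiao(2012)]{varadarajan2012} K.~Varadarajan and X.~Xiao. A near-linear algorithm for projective clustering integer points. \emph{SODA}, 2012.
\bibitem[Yu et~al.(2026)]{yu2026} X.~Yu, W.~Ma, and M.~Zhao. Experimental assortments for choice estimation and nest identification. arXiv:2602.16137, 2026.
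\bibitem[Zhang(2006)]{zhang2006} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
\bibitem[Zhang and Luo(2024)]{zhang2024} M.~Zhang and H.~Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126, 2024.
\end{thebibliography}

\appendix
\section{Additional Related Works}\label{app:related}
Distributions with low regret and good coverage were used for contextual bandits by \citet{agarwal2014}. \citet{zhang2024} obtain them for assortments from a log-barrier on item marginals, and use them to bound the Decision-Estimation Coefficient of \citet{foster2021}. \citet{qin2026b} use this barrier for semi-bandits. Our Eq.~\eqref{eq:strategy} replaces the barrier by a minimax problem, in the spirit of \citet{foster2021} and of the general design of \citet{qin2026a}.

The quantity $V_j$ is a sensitivity in the sense of \citet{langberg2010}, and bounding total sensitivity through small cores follows \citet{varadarajan2012}. Lemma~\ref{lem:spanner} is the known existence of volumetric spanners \citep{hazan2016,bhaskara2023}. Lemma~\ref{lem:oracle} is the usual analysis of a tempered posterior \citep{zhang2006,chen2022}. The lower bound ends with the hypercube argument for linear bandits \citep{dani2007}. We include proofs of these tools for completeness.

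\section{Omitted Details in Section~\ref{sec:prelim}}
\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $g(S)=\sum_{j\in S}c_jo^\star_j(S)$. By Eq.~\eqref{eq:shift}, $g(S)\le y$ for all $S\in\calS$, with equality exactly when $S$ is optimal. Deleting all items with $c_j<0$ keeps $S$ feasible and does not decrease the odds of the other items. It therefore does not decrease $g$, which proves (a).

For (b), note that $g$ is additive over nests. Fix a nest $B$ of strength $\delta$ with $J=S^\star\cap B\ne\emptyset$. For $I\subseteq B$, let $W(I)=\sum_{j\in I}c_jv^\star_j=g(I)\,v^\star(I)^{\delta}$. Choose consecutive prefixes $P\subset P'$ of $\{j\in B:c_j\ge0\}$ and $\alpha\in[0,1]$ with $v^\star(J)=\alpha v^\star(P)+(1-\alpha)v^\star(P')$. Let $b=\max\{g(P),g(P')\}\ge0$. The fractional knapsack bound and the concavity of $z\mapsto z^\delta$ give
\[
W(J)\le\alpha W(P)+(1-\alpha)W(P')\le b\,v^\star(J)^\delta.
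\]
So $g(J)\le b$, and we may replace $J$ by $P$ or $P'$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}
We use two elementary inequalities for $a,b>0$:
\begin{equation}\label{eq:elem}
b\le2a+2(\sqrt a-\sqrt b)^2,\qquad
\max\{a,b\}\min\{1,\ln^2(b/a)\}\le7(\sqrt a-\sqrt b)^2.
\end{equation}
The second follows from $1-e^{-z/2}\ge0.39\min\{1,z\}$ for $z\ge0$.

\subsection{Online Regression and Item Errors}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $Z_t$ be the average over $f\in\calF$ of the square root of the likelihood ratio of $f$ to $f^\star$ on the first $t$ choices. Then $Z_0=1$, and $Z_T\ge e^{-1/2}/|\calF|$ by Assumption~\ref{asm:real}. Conditionally on the past and on $(x_t,r_t)$, the ratio $Z_t/Z_{t-1}$ has mean
\[
\E_{S\sim q_t}\E_{f\sim\nu_t}\Big[\sum_i\sqrt{\mu_i(S)\mu^\star_i(S)}\Big]=1-h_t/2.
\]
Since $\ln z\le z-1$, we get $\E[\ln Z_T]\le-\frac12\E[\sum_th_t]$.
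\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Drop the argument $S$ and write $z_i=\ln(\mu^\star_i/\mu_i)$, so that $\rho_j=z_j-z_0$. By Eq.~\eqref{eq:elem},
\[
\sum_je_j\le2\sum_{j\in S}\mu_j\min\{1,z_j^2\}+2\mu_0\min\{1,z_0^2\}\le14H^2.
\]
Now take $S=S^\star$. Eq.~\eqref{eq:shift} and $y=\sum_jc_jo^\star_j$ give $y-R(S^\star)=\mu_0\sum_jc_j(o^\star_j-o_j)$. Only items with $\rho_j>0$ contribute positively. For them,
\[
o^\star_j-o_j\le(o^\star_j-8o_j)_++7o_j\min\{1,\rho_j\},
\qquad
\mu_0c_jo_j\min\{1,\rho_j\}=\sqrt{c_j^2o_je_j}\le\sqrt{\pi_je_j}.
\]
Summing over these items proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}
We first record the spanner property.

\begin{lemma}\label{lem:spanner}
Every finite set of vectors in $\mathbb{R}^d$ has a subset $\{\phi_a\}$ of size at most $2d$ such that every vector of the set equals $\sum_a\alpha_a\phi_a$ for some $\|\alpha\|_2\le1$.
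\end{lemma}
\begin{proof}
Assume there are more than $2d$ vectors, and work in their span. Choose $2d$ of them to maximize $\det M$, where $M=\sum_a\phi_a\phi_a^\top$. Adding another vector $\phi$ multiplies the determinant by $1+\phi^\top M^{-1}\phi$. The leverage scores of the resulting $2d+1$ vectors sum to at most $d$, so some vector can be deleted while keeping more than half of the determinant. By maximality, $\phi^\top M^{-1}\phi\le1$. Take $\alpha_a=\phi_a^\top M^{-1}\phi$.
\end{proof}

Sets that do not contain $j$ have $e_j=0$ and can be ignored. On the others, $\mu_0(S)\mu_j(S)$ lies in $[\beta/(N(N+1)^2),1]$. Split them into $\order(L)$ groups, in each of which this weight varies by a factor of at most $2$. For each group we will construct a subfamily $\calA_0$ of size $\order(L(N+L))$ such that, for all $m^\star$ and all $S$ in the group,
\begin{equation}\label{eq:claim}
|\rho_j(S)|\le53L\,\mathcal{E}+\lambda,\qquad\text{where }\ \mathcal{E}^2=\sum_{S'\in\calA_0}\rho_j(S')^2.
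\end{equation}
This implies $\min\{1,\rho_j(S)^2\}\le2(53L)^2\sum_{S'\in\calA_0}\min\{1,\rho_j(S')^2\}+2\lambda^2$. Since $2\lambda^2\le\lambda$, the union of the families $\calA_0$ then satisfies the lemma with $C_0=4(53L)^2$.

\paragraph{Construction.}
Let $z(S)=\ln o_j(S)$, and let $w$ be the length of its range on the group. Put a maximizer and a minimizer of $z$ in $\calA_0$. Cut the range into $L+1$ equal intervals, and let $u(S)\in[0,1]$ be the relative position of $z(S)$ in its interval (with $u=0$ if $w=0$). With $k=2L$ and $d=N+k+1$, define
\[
\phi(S)=\big(\mathbf{1}_S,\,1,\,u(S),\dots,u(S)^k\big)\in\mathbb{R}^d.
\]
For each interval, apply Lemma~\ref{lem:spanner} to the vectors $\phi(S)$ of the sets in that interval, and add the selected sets to $\calA_0$. The construction depends only on $m$.

\paragraph{Verification.}
Fix $m^\star$. Let $\delta$ be the strength of $B^\star_j$, and let $W(S)=v^\star(S\cap B^\star_j)\in[\beta,N]$. Then
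\[
\rho_j(S)=\ln v^\star_j-\delta\ln W(S)-z(S),
\]
and $\ln W$ varies by at most $L$. Comparing the two extreme sets gives $w\le2\mathcal{E}+\delta L$. Comparing any $S$ with one of them then gives
\[
|\rho_j(S)|\le\mathcal{E}+w+\delta L\le3\mathcal{E}+2\delta L.
\]
This proves Eq.~\eqref{eq:claim} when $\delta\le25\mathcal{E}$.

Suppose now that $\delta>25\mathcal{E}$, so that $w/\delta\le L+1$. Let $\psi(S)=\exp\big((\ln v^\star_j-z(S))/\delta\big)$, which gives $W/\psi=e^{-\rho_j/\delta}$. On the interval containing $z(S)$, we have $\psi=\psi_0e^{-\alpha u}$ for constants $\psi_0>0$ and $\alpha=w/((L+1)\delta)\le1$.

Consider $\zeta=(W-\psi)/\psi_0$ on this interval. As $W$ is linear in $\mathbf{1}_S$, Taylor's theorem shows that $\zeta$ is within $1/(k+1)!$ of a linear function of $\phi$. At each selected set, $|\rho_j|/\delta\le1/25$, and so $|\zeta|\le|e^{-\rho_j/\delta}-1|\le1.1|\rho_j|/\delta$. Lemma~\ref{lem:spanner} and the Cauchy--Schwarz inequality give
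\[
|\zeta(S)|\le\frac{1.1\,\mathcal{E}}{\delta}+\frac{1+\sqrt{2d}}{(k+1)!}\le\frac{1.1\,\mathcal{E}}{\delta}+\frac{\lambda}{2e},
\]
where the last step uses $(k+1)!\ge(k+1)2^{k-1}\ge128(k+1)N^2T^2$. Hence
\[
|W(S)/\psi(S)-1|\le e|\zeta(S)|\le3\mathcal{E}/\delta+\lambda/2\le1/2.
\]
It follows that $|\rho_j(S)|\le2\delta\,|W(S)/\psi(S)-1|\le6\mathcal{E}+\lambda$, which proves Eq.~\eqref{eq:claim}. \qed

\subsection{Analysis of Algorithm~\ref{alg:main}}
\begin{proof}[Proof of Lemma~\ref{lem:disp}]
We first show that, for every model $m$, item $j$, and $p\in\Delta(\calS)$,
\begin{equation}\label{eq:total}
\E_{S\sim p}[V_j(p,S)]=\order(NL^6).
\end{equation}
Fix a core for each family. Let $n\ge1$, and draw $S_0,\dots,S_n$ independently from $p$. Call an index $i$ \emph{essential} if $S_i$ occurs only once and belongs to $\core(\{S_0,\dots,S_n\})$. At most $D_0$ indices are essential. By symmetry, index $0$ is essential with probability at most $D_0/(n+1)$.

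Condition on a value of $S_0$ with $V_j(p,S_0)>2C_0n$. Then some $m^\star$ has $e_j(S_0)>2C_0n(\lambda+\E_p[e_j])$. By Markov's inequality, $\sum_{i=1}^ne_j(S_i)\le2n\E_p[e_j]$ with probability at least $1/2$. On this event, $e_j(S_0)>C_0\sum_{i=1}^ne_j(S_i)+\lambda$. So $S_0$ differs from all other $S_i$, and Lemma~\ref{lem:core} forces it into the core. Therefore
\[
\Pr_{S\sim p}[V_j(p,S)>2C_0n]\le\frac{2D_0}{n+1}.
\]
Since $V_j\le1/\lambda$, summing over $n$ gives $\E_{S\sim p}[V_j(p,S)]=\order(C_0D_0L)$, which is Eq.~\eqref{eq:total}.

Next, let $\Phi(p,p')$ be the expectation over $S\sim p'$ of the expression in braces in Eq.~\eqref{eq:strategy}. It is linear in $p'$. It is convex and continuous in $p$, because $V_j(\cdot,S)$ is a supremum of uniformly Lipschitz convex functions. By the minimax theorem,
\[
\min_p\max_{p'}\Phi(p,p')=\max_{p'}\min_p\Phi(p,p')\le\max_{p'}\Phi(p',p')=\eta\max_{p'}\E_{S\sim p'}[\bar V_t(p',S)].
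\]
Eq.~\eqref{eq:total} bounds the right side by $\order(\eta NL^6\|\omega\|_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
If $\eta=1/(2D)$, then $T\le2\sqrt{DT\ln(e|\calF|)}$ and the claim is trivial. Otherwise fix a round $t$. The definition of $q_t$ and $\eta|\calT|\le1/2$ imply
\[
\E_{f\sim\nu_t}\E_{S\sim p_t}[H^2(S)]\le2h_t,\qquad
\E_{f\sim\nu_t}\Big[\sum_{P\in\calT}H^2(P)\Big]\le h_t/\eta.
\]
The conditional expected regret of the round is at most $\eta|\calT|$ plus
\[
\big(R^\star_t(S^\star)-\bar R_t(S^\star)\big)+\big(\bar R_t(S^\star)-\E_{p_t}[\bar R_t]\big)+\E_{p_t}[\bar R_t-R^\star_t].
\]
Total variation distance is at most $H$, so the third term is at most $\sqrt{2h_t}\le\eta+h_t/\eta$.

For the first term, the definition of $V_j$ and the AM-GM inequality give
\[
7\sqrt{\omega_je_j(S^\star)}\le\eta\,\omega_jV_j(p_t,S^\star)+\frac{49}{4\eta}\big(\lambda+\E_{p_t}[e_j]\big).
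\]
Summing over $j$, and using Eq.~\eqref{eq:cond} and both parts of Lemma~\ref{lem:lip}, we obtain
\[
R^\star_t(S^\star)-\bar R_t(S^\star)\le\frac{\Lambda h_t}{\eta}+\eta\,\bar V_t(p_t,S^\star)+\frac{49}{4\eta}\Big(\frac1T+28h_t\Big).
\]
Lemma~\ref{lem:disp} bounds the sum of $\eta\bar V_t(p_t,S^\star)$ and the second term. Summing over $t$ and applying Lemma~\ref{lem:oracle} yields
\[
\Reg=\order\big(\eta L^6DT+(\Lambda+1)\ln(e|\calF|)/\eta\big).
\]
The choice of $\eta$ gives the claim.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:pairs}}
\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
On a set $P$ with $|P|\le2$, we have $\mu_0\ge1/3$ and
\[
\sqrt{\mu_0}\,\big(\sqrt{o_j}-\sqrt{o^\star_j}\big)=\big(\sqrt{\mu_j}-\sqrt{\mu^\star_j}\big)+\sqrt{o^\star_j}\,\big(\sqrt{\mu^\star_0}-\sqrt{\mu_0}\big).
\]
Consequently,
\begin{equation}\label{eq:small}
\Big(\sqrt{o_j(P)}-\sqrt{o^\star_j(P)}\Big)^2\le6H^2(P),\qquad o^\star_j(P)\le2o_j(P)+12H^2(P).
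\end{equation}

Let $B$ be a nest of $m$, with strength $\delta$. For $j\in S\cap B$, we have $o_j(S)=o_j(S\cap B)$ and $o^\star_j(S)\le o^\star_j(S\cap B)$. It therefore suffices to treat nonempty $S\subseteq B$. If $\delta\le1/L$, then $o_j(\{j\})\le2o_j(S)$. By Eq.~\eqref{eq:small}, $o^\star_j(S)\le4o_j(S)+12H^2(\{j\})$, and we are done.

Suppose that $\delta>1/L$. Let $p$ maximize $v_p$ over $S$, and set $\kappa=1/(4L)$. Call $j\in S\setminus\{p\}$ \emph{good} if
\[
|\rho_j(\{j\})|,\quad|\rho_j(\{j,p\})|,\quad|\rho_p(\{j,p\})|
\]
are all at most $\kappa$. Let $G$ consist of $p$ and the good items.

\emph{Items outside $G$.} Of the three corresponding odds under $m$, the smallest is $o_j(\{j,p\})$. Write $H_j^2=H^2(\{j\})+H^2(\{j,p\})$. For $j\in S\setminus G$, Eqs.~\eqref{eq:elem} and~\eqref{eq:small} give $o_j(\{j,p\})\le42H_j^2/\kappa^2$. By Eq.~\eqref{eq:small} and monotonicity, both $o_j(S)$ and $o^\star_j(S)$ are $\order(L^2H_j^2)$. Since total odds increase with the assortment, $\sum_{i\in G}(o_i(G)-o_i(S))\le\sum_{j\in S\setminus G}o_j(S)$. Hence
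\[
\sum_{i\in S}\big(o^\star_i(S)-8o_i(S)\big)_+\le\sum_{i\in G}\big(o^\star_i(G)-8o_i(G)\big)_++\order(L^2)\sum_{j\in S\setminus G}H_j^2.
\]

\emph{Items in $G$.} If $G=\{p\}$, the first sum on the right is at most $12H^2(\{p\})$. Otherwise we show that it vanishes. Let $j$ be good, and put $\ell=\ln(1+v_p/v_j)\ge\ln2$. Then
\[
\ln\frac{o_j(\{j\})}{o_j(\{j,p\})}=\delta\ell>2\kappa.
\]
The same quantity under $m^\star$ is within $2\kappa$ of this one, so it is positive. Thus $j$ and $p$ share a true nest. The quantity under $m^\star$ is then $\delta^\star\ell^\star$, where $\delta^\star$ is the strength of that nest and $\ell^\star=\ln(1+v^\star_p/v^\star_j)$.

Within a nest, ratios of odds equal ratios of values. So $v^\star_p/v^\star_j$ is within a factor $e^{2\kappa}$ of $v_p/v_j$. This gives $|\ell^\star-\ell|\le2\kappa$ and $|\delta^\star-\delta|\le4\kappa/\ln2\le6\kappa$. Since this holds for every good $j$, the set $G$ lies in one true nest, and all value ratios within $G$ agree in the two models up to a factor $e^{4\kappa}$. For $i\in G$ and any good $j$, we conclude that
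\[
o^\star_i(G)=\frac{v^\star_i}{v^\star_j}\,o^\star_j(\{j\})\Big(\frac{v^\star_j}{v^\star(G)}\Big)^{\delta^\star}\le e^{9\kappa}(N/\beta)^{6\kappa}\,o_i(G)\le8o_i(G),
\]
where we used $L\ge5$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:optimal}}
\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
There are $\order(NL^4)$ queries, which gives the bound on the number of rounds. All quantities below refer to the true model, and we omit the stars.

\emph{Accuracy.} By Chernoff and union bounds, with probability at least $1-1/T$ every query satisfies $|\tilde\mu_i-\mu_i|\le\frac\epsilon5(\mu_i+\tau)$ for all $i$. On this event, the bounds on $\omega_j$ hold. Since $\mu_0\ge1/(N+1)\ge\tau/2$, we also have
\begin{equation}\label{eq:acc}
|\tilde o_j(S)-o_j(S)|\le\epsilon\big(o_j(S)+\tau/\mu_0(S)\big).
\end{equation}
Write $a_j=o_j(\{j\})$. By Eq.~\eqref{eq:acc}, discarded items have $a_j\le2\tau$, and retained items have $a_j\in[\tilde a_j/2,2\tilde a_j]$.

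Consider an iteration with $A\ne\emptyset$. Then $\theta\ge\tau/2$, and $a_j\in[\theta/2,4\theta]$ for all $j\in A$. For $S=A$ or $S=A\cup\{l\}$, we get $\tau/\mu_0(S)\le\tau(2+4N\theta)\le8\theta$, using $N\tau\le1$. So the odds of each $j\in A$ are estimated within $12\epsilon\theta$. A link from $l$ to $j$ therefore implies $o_j(A\cup\{l\})<o_j(A)$, which means that $l$ and $j$ share a nest. Hence every block lies inside a nest. Also, each component always contains exactly one active item.

\emph{Progress.} Fix a nest $B$ with $\delta_B>1/L$, and let $n$ be its current number of active items. Order them by increasing value, and call the first $\lceil n/2\rceil$ of them \emph{light}. Call an iteration \emph{lucky} if $n\le1$ or if $A\cap B=\{p\}$ for a light item $p$.

Suppose $n\ge2$. Some interval $(\theta,2\theta]$ contains $\tilde a_j$ for at least $n/(2L)$ light items, and some choice of $\varrho$ lies in $(\frac1{4n},\frac1{2n}]$. Whatever the past, an iteration is thus lucky with probability at least
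\[
\frac1{L^2}\cdot\frac{n}{2L}\,\varrho\,(1-\varrho)^n\ge\frac1{16L^3}.
\]
By Chernoff and union bounds, with probability at least $1-Ne^{-L}\ge1-1/T$, every such nest has at least $L$ lucky iterations.

In a lucky iteration with $n\ge2$, every active $l\in B$ that comes after $p$ satisfies
\[
o_p(A)-o_p(A\cup\{l\})\ge a_p(1-2^{-\delta_B})\ge\frac{\theta}{4L}=50\epsilon\theta.
\]
On the accuracy event, every such $l$ becomes inactive, and at most $\lceil n/2\rceil$ active items remain in $B$. After $L$ lucky iterations at most one remains. The retained items of $B$ then form a single block.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
\emph{The shares.} Since $y\ge R^\star([j])\ge r_j(1-\mu^\star_0([j]))$, we have $c_j\le\mu^\star_0([j])$. By Lemma~\ref{lem:opt}(b), $o^\star_j(S^\star)\le o^\star_j([j])$ for $j\in S^\star$. Multiplying the two bounds gives $\pi_j\le\mu^\star_j([j])$.

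\emph{The sum.} The numbers $U_j=1/\mu^\star_0([j])\in[1,N+1]$ are nondecreasing. Split the indices into at most $L$ groups according to $\lfloor\log_2U_j\rfloor$, and let $J$ be the largest index of a group. For each nest $B$ that meets $[J]$,
\[
\sum_{j\in B\cap[J]}o^\star_j([j])\le v^\star(B\cap[J])^{1-\delta^\star_B}\sum_{j\in B\cap[J]}\frac{v^\star_j}{v^\star(B\cap[j])}\le L\,v^\star(B\cap[J])^{1-\delta^\star_B},
\]
because the sum of fractions is at most $1+\ln(N/\beta)$. Summing over nests gives $\sum_{j\le J}o^\star_j([j])\le LU_J$. Every $j$ in the group has $U_j\ge U_J/2$, so the group contributes at most $2L$ to $\sum_j\mu^\star_j([j])$.

\emph{The gross errors.} Fix a block $Q$ with $P=S^\star\cap Q\ne\emptyset$. As $Q$ lies in a true nest, $P$ is a prefix of $Q$, and so $P\in\calT_\calQ$. It suffices to show that the items of $P$ contribute at most $12H^2(P)$ to $\Xi$. Note that $\mu_0(S^\star)\le\mu_0(P)$.

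If $\mu^\star_0(P)<\mu_0(P)/2$, then $\mu_0(P)\le12H^2(P)$, and the contribution is at most $\mu_0(P)\sum_j\pi_j\le12H^2(P)$.

Otherwise, we use that $m$ is compatible with $\calQ$. The nest of $m$ containing $Q$ either equals $Q$ or has strength at most $1/L$. In both cases, $o_j(P)\le2o_j(S^\star)$ for $j\in P$. The contribution of $j$ is therefore at most
\[
\mu_0(P)\big(o^\star_j(P)-4o_j(P)\big)_+\le\big(2\mu^\star_j(P)-4\mu_j(P)\big)_+\le4\Big(\sqrt{\mu^\star_j(P)}-\sqrt{\mu_j(P)}\Big)^2.
\]
These terms sum to at most $4H^2(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Algorithm~\ref{alg:cluster} incurs regret $\order(L^7N\sqrt{T})$, which also covers the case where the horizon ends before it finishes. The failure event of Lemma~\ref{lem:cluster} adds at most $2$, so we condition on its complement.

Deleting the discarded items from an optimal assortment with all $c_j\ge0$ lowers $\sum_jc_jo^\star_j$ by at most $2N\tau$. By Eq.~\eqref{eq:shift}, the best expected reward drops by at most $2N\tau$. Restricting to the retained items thus costs at most $2N\sqrt{T}$ in total.

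On the retained items, we keep $L$ and $\lambda$ unchanged, as all our lemmas use only that there are at most $N$ items. Rounding strengths down preserves compatibility, so the compatible grid models satisfy Assumption~\ref{asm:real}. By Lemmas~\ref{lem:cluster} and~\ref{lem:prefix}, Eq.~\eqref{eq:cond} holds with $\Lambda=12$, and $\|\omega\|_1\le6L^2+2$. Theorem~\ref{thm:master} with $D=\order(NL^2)$ and $\ln|\calF|=\order(NL)$ completes the proof.
\end{proof}

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=N-1$, $u=1/(8n^2)$, $\ell=\ln(1/u)$, and $\delta=1/(4u\sqrt{T})$. The assumption on $T$ gives $\sqrt{T}\ge24n^3\ell^2$, so $\delta\le1/2$ and $\delta\ell\le1$. Item $N$ has value $1$ and reward $1$. Each item in $[n]$ has value $u$ and reward $1/2+\delta/4$. For $\Sigma\subseteq[n]$, instance $\Sigma$ has the nest $\Sigma\cup\{N\}$ of strength $\delta$, and all other items form a nest of strength $0$. We omit the stars.

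\emph{Regret of an assortment.} For an assortment $S$, let $k=|S\cap\Sigma|$, $k'=|S\cap([n]\setminus\Sigma)|$, and $n'=n-|\Sigma|$. Call $l\in[n]$ \emph{misplaced} if it lies in both $S$ and $\Sigma$ or in neither. There are $k+n'-k'$ misplaced items. The assortment $[N]\setminus\Sigma$ has reward $1/2+\Delta$, where $\Delta=\frac{\delta un'/4}{2+un'}\le\delta/8$.

Suppose that $N\in S$. Since $uk\le1/8$, we have $o_N(S)=(1+uk)^{-\delta}\le1-\frac34\delta uk$. Eq.~\eqref{eq:shift} with $y=1/2$ then gives
\[
R(S)-\tfrac12\le\mu_0(S)\,\delta u\,(k'/4-k/8).
\]
Using $2+uk'\le1/\mu_0(S)\le3$, we obtain
\[
\tfrac12+\Delta-R(S)\ge\mu_0(S)\Big(u(n'-k')\big(\tfrac\delta4-\Delta\big)+\tfrac{\delta uk}{8}\Big)\ge\frac{\delta u}{24}(k+n'-k').
\]
If $N\notin S$, the total odds are at most $8^{-1/2}+1/8<1/2$. Then $R(S)\le1/3$, and the regret is at least $1/6\ge\delta un/24$. In both cases, the regret is at least $\delta u/24$ per misplaced item.

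\emph{Information in a round.} Consider two models with odds $o$ and $o'$ on $S$. The inequality $\ln z\le z-1$ and Taylor's theorem give
\[
\mathrm{KL}(\mu\|\mu')\le\mu_0\sum_{j\in S}\Big(o_j\ln\frac{o_j}{o'_j}+o'_j-o_j\Big)\le\frac12\sum_{j\in S}\max\{o_j,o'_j\}\ln^2\frac{o'_j}{o_j}.
\]
We apply this to the instances $\Sigma$ and $\Sigma\cup\{l\}$, where $l\notin\Sigma$. The divergence is zero unless $l\in S$, and then there are two cases.
\begin{itemize}
\item Suppose $N\in S$. The offered items of $\Sigma\cup\{N\}$ have total odds at most $2$, and their log-odds change by at most $\delta u$. Item $l$ has odds at most $u$, and its log-odds change by at most $\delta un$. So the divergence is at most $2\delta^2u^2$.
\item Suppose $N\notin S$. All odds are at most $u^{1-\delta}\le eu$. The log-odds of each of the $k$ offered items of $\Sigma$ change by at most $\delta/k$, and those of $l$ by at most $\delta\ell$. So the divergence is at most $3u\delta^2\ell^2$.
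\end{itemize}

\emph{Conclusion.} We may assume that the algorithm has regret at most $n\sqrt{T}$ on every instance. It then omits item $N$ at most $6n\sqrt{T}$ times in expectation. By the chain rule, the divergence between the laws of the whole interaction under $\Sigma$ and $\Sigma\cup\{l\}$ is at most
\[
2\delta^2u^2T+18u\delta^2\ell^2n\sqrt{T}=\frac18+\frac{9n^3\ell^2}{\sqrt{T}}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The events that $l$ is misplaced in round $t$ under these two instances are complementary, so their probabilities sum to at least $1/2$. For a uniformly random $\Sigma$, each item of $[n]$ is thus misplaced in each round with probability at least $1/4$. The average regret is at least
\[
\frac{\delta u}{24}\cdot\frac{nT}{4}=\frac{n\sqrt{T}}{384}.\qedhere
\]
\end{proof}
\end{document}
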